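# Minimum Cost Maximum Flow in Continuous-Time Dynamic Networks Takes Doubly Exponential Time, Even on a Fixed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a continuous-time dynamic network, flow leaves a source at one given instant, never waits, and must reach a sink by a deadline. The delay of an arc depends on the entry time, and its capacity bounds the total amount on the arc at each moment. Mi and Zhang stated a pseudo-polynomial algorithm for finding a maximum flow of minimum total delay. We show that this algorithm is incorrect, and we determine the complexity of the exact problem for real-valued flows, piecewise linear delays and piecewise constant capacities given in binary. An input of $\ell$ bits can be solved in time $2^{2^{O(\ell)}}$, which is optimal up to the constant in the top exponent. Deciding whether a given flow value can be attained is 2-EXPTIME-complete. The lower bound is unconditional. It holds on one fixed digraph with unit capacities and nondecreasing linear delays. On acyclic networks the decision problem is EXPTIME-complete.

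**Index Terms**—Minimum cost maximum flow problem, continuous-time dynamic network, aggregate capacity, stochastic dominance, 2-EXPTIME-completeness.

## I. Introduction

Traffic and data take time to cross a link, and that time may depend on when they set out. Dynamic flows model this effect, and a basic question is how much can be delivered by a deadline, and at what cost.

The classical approach works in discrete time. In 1958, Ford and Fulkerson [9] reduced the maximum dynamic flow problem with constant data to a static problem. Cai et al. [4] later treated time-varying data in pseudo-polynomial time. Several variants are hard. Klinz and Woeginger [14] proved NP-hardness in the presence of arc costs. In 2023, Bläsius et al. [3] showed that one change of a capacity or a delay causes NP-hardness and can force solutions of exponential size. In 2026, Kamiyama [12] proved that the bounded-cost problem is PP-hard on a fixed graph.

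In those works a capacity limits the rate of inflow. Melkonian [15] studied *aggregate* capacities, which limit the total amount on an arc. He proved NP-hardness and gave a linear program on the time-expanded network. Hamacher and Kinscherff [10] proved strong NP-hardness for integer flows, and Dressler and Skutella [8] gave an approximation scheme with resource augmentation.

Mi and Zhang [16] combined aggregate capacities with time-varying delays, a single departure time and no waiting. Their main result [16, Theorems 14–16] states that, under the First In First Out (FIFO) condition, successive shortest paths find a minimum cost maximum flow in time

$$O\big(mc_{\max}\alpha(T)\,(m\alpha(T)^2+n\log^2\kappa_f\,\log^2\alpha(T))\big).\tag{1}$$

Here $n$ and $m$ count nodes and arcs, $c_{\max}$ is the largest capacity, $\alpha(T)$ is the number of pieces of the weight functions, and $\kappa_f$ is a parameter of a graph partition.

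This statement is false (Example 1), so we do not lower the bound (1). We replace it by a correct algorithm and a matching lower bound. For piecewise linear delays and piecewise constant capacities encoded in $\ell$ bits, the worst-case complexity of the exact problem is $2^{2^{\Theta(\ell)}}$ (Theorems 10 and 14). The lower bound holds when $n$ and $m$ are constants and $c_{\max}=\alpha(T)=1$. Hence no algorithm attains (1), or any other bound in these parameters alone. The strongest lower bounds we know for the related models above are NP-hardness and PP-hardness.

The algorithm is a direct adaptation of Melkonian's linear program, and the main contribution is the lower bound. It rests on three facts. Two cycles generate doubly exponentially many arrival times. A saturated arc enforces stochastic dominance between two distributions of arrival times. A fixed number of dominance constraints can simulate an alternating machine with exponential space. The first fact uses expansions in a rational base, as in [1]. The third uses the familiar encoding of logical gates by linear inequalities, which goes back to [7].

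Section II formulates the problem. Section III gives the algorithm and the reduction. Section IV proves correctness and derives the complexity bounds, and Section V concludes.

## II. Problem Formulation and Basic Concepts

### A. The dynamic network and dynamic flow

**Definition 1 (dynamic network).** A *dynamic network* consists of a digraph $(V,E)$, a source $v_s$ without incoming arcs, a sink $v_d$ without outgoing arcs, a horizon $T$ and a departure time $t_s\in[0,T]$. Each arc $e$ has two functions on $[0,T]$:

- a positive, continuous, piecewise linear *delay* $w_e$;
- a piecewise constant *capacity* $c_e$ with positive integer values.

All data are rational and written in binary, with total length $\ell$. The FIFO condition says that each $t+w_e(t)$ is nondecreasing.

**Definition 2 (dynamic flow).** A *dynamic path* is a walk $e_1,\dots,e_h$ from $v_s$ to $v_d$ whose times $t_0=t_s$ and $t_i=t_{i-1}+w_{e_i}(t_{i-1})$ satisfy $t_h\le T$. It *occupies* $e_i$ during $[t_{i-1},t_i]$, and its cost is $t_h-t_s$.

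A *flow* $f$ gives nonnegative real weights to the dynamic paths. It is *feasible* if, for all $e$ and $t$, the total weight occupying $e$ at time $t$ is at most $c_e(t)$. Its value $Val(f)$ is the total weight, and its cost $\phi(f)$ is the weighted sum of the path costs.

This is the path form of [16, Definitions 1–5]. Our bounds also hold if the occupation intervals are half-open or open.

**Problem 1.** Find a feasible flow of maximum value and, subject to this, of minimum cost.

**Problem 2.** Given also a number $F$, decide whether some feasible flow has value at least $F$.

The following example is of a type familiar from length-bounded flows [2].

**Example 1.** Take nodes $v_s=v_0,v_1,v_2,v_3=v_d$. Join $v_{i-1}$ to $v_i$ by a direct arc of delay 3 and by a detour of two arcs of delay 2 each. Let all capacities be 1, $t_s=0$ and $T=10$.

A dynamic path takes at most one detour, so it uses at least two direct arcs. Every path using the $i$th direct arc occupies it at time $3i-1$. Hence $2\,Val(f)\le3$. Weight $1/2$ on each of the three paths with one detour attains the value $3/2$. Algorithm 3 of [16] always augments by an integer, so it cannot return a maximum flow.

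### B. Profiles and dominance

**Definition 3 (profile).** A *profile* is a nonnegative measure on $\mathbb R$ with finite support. For $\alpha>0$, the image of a profile $X$ under $x\mapsto\alpha x+\beta$ is written $\langle\alpha X+\beta\rangle$. The unit mass at $\beta$ is written $\langle\beta\rangle$. Outside these brackets, sums and multiples are those of measures. For profiles of equal mass, define

$$\mu\preceq\nu\iff \mu(x,\infty)\le\nu(x,\infty)\ \text{ for all real }x,$$
$$\mu\prec\nu\iff \mu[x,\infty)\le\nu(x,\infty)\ \text{ for all real }x.$$

**Observation 4.**

(a) It suffices to check $\mu\prec\nu$ at the atoms of $\mu$.

(b) Both relations are preserved by sums and by a common increasing affine map. Also, $\mu\prec\mu'\preceq\nu$ implies $\mu\prec\nu$.

(c) If $\mu\preceq\nu$ and the supports are disjoint, then $\mu\prec\nu$.

For (a), move $x$ up to the next atom of $\mu$. Part (b) is immediate. For (c), left limits give $\mu[x,\infty)\le\nu[x,\infty)$, and (a) applies.

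**Definition 5 (dominance system).** A *dominance system* has finitely many unknown profiles of mass 1 and finitely many constraints

$$\sum_{i=1}^r\langle\alpha_iX_i+\beta_i\rangle\prec\sum_{i=1}^r\langle\alpha_i'Y_i+\beta_i'\rangle .$$

The coefficients are rational, with $\alpha_i,\alpha_i'>0$. Each $X_i$ and $Y_i$ is an unknown or the fixed profile $O=\langle0\rangle$. A *$\delta$-solution* is a solution in which every unknown is supported on $\delta\mathbb Z$.

## III. Algorithm and Reduction Scheme

### A. The exact algorithm

A pair $(e,t)$ is *reachable* if some walk that leaves $v_s$ at time $t_s$ enters $e$ at time $t$ and leaves $e$ by time $T$. Let $R$ be the number of reachable pairs.

**Algorithm 1** (minimum cost maximum flow)

1. List the reachable pairs by a search from $v_s$. Introduce a variable $x_{e,t}\ge0$ for each.
2. At each node other than $v_s,v_d$ and at each time, equate the amounts that arrive and leave.
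3. For each arc $e$, sort $0$, $T$, the breakpoints of $c_e$, and the entry and exit times of its reachable pairs. At each of these points $t'$, and at each midpoint $t'$ of two consecutive ones, require
$$\sum_{t:\ t\le t'\le t+w_e(t)}x_{e,t}\le c_e(t').$$
4. Maximize the outflow of $v_s$. Fix this value and minimize $\sum w_e(t)x_{e,t}$.
5. Return a path decomposition of the solution.

The rest of this section builds the instances which show that this algorithm is essentially optimal.

### B. From a machine to a dominance system

**Definition 6 (register machine).** A *register machine* has a base $B\ge4$ that is a power of two, and a finite set of states. These include a start state $q_*$, an accepting state $q_+$ and a rejecting state $q_-$. Given a length $L$, put $M=B^L$. A configuration is a pair $(q,j)$ with $j$ an integer. Each state other than $q_\pm$ has one of two forms.

- A *reading* state $q$ has successors $q[0],\dots,q[B-1]$. It moves from $(q,j)$ to $(q[a],\,Bj-aM+1)$, where $a=\lfloor Bj/M\rfloor$.
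- An *existential* or *universal* state $q$ has successors $q',q''$. It branches from $(q,j)$ to $(q',j+1)$ and $(q'',j+1)$.

Acceptance is defined as for alternating Turing machines.

**Lemma 7.** *Let $\mathcal T$ be an alternating Turing machine all of whose branches halt. There is a register machine with the following property. From a nonempty word $\omega$ one can compute in polynomial time a number $y\in(0,1)$ with $|\omega|$ digits in base $B$. Whenever $L$ exceeds the number of cells that $\mathcal T$ uses on $\omega$, including the input cells:*

- *every computation path from $(q_*,yM+1)$ is finite and keeps $1\le j\le M-1$;*
- *$(q_*,yM+1)$ is accepting if and only if $\mathcal T$ accepts $\omega$.*

*Proof:* By standard normalizations, $\mathcal T$ has one tape, each nonhalting configuration has two successors, and the state determines the direction of the next head move. Record the state in the scanned cell. Encode the possible cell contents by digits in $\{2,\dots,B-1\}$, and let the digits 0 and 1 also denote a blank.

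The $L$ digits of $j$, together with one cell held in the finite control, form a circular tape longer than $\mathcal T$ needs. Initially the control holds a blank, and the digits of $y$ encode the input cells.

A reading step removes the first digit and appends the digit 1. The control then knows two adjacent cells. It increments the last digit until that digit encodes the older cell, and it keeps the newer cell. This rotates the tape by one position.

Suppose that the two cells are the scanned cell and the cell to which the head is about to move. Then the first increment is made in an existential or universal state, according to the state of $\mathcal T$. Its two successors apply the two transitions to these cells before the older one is written. All other increments have equal successors. The machine enters $q_\pm$ when it reads a halting state.

Each step of $\mathcal T$ is thus simulated in finitely many rotations. No carry occurs, and the last digit is never 0, so $1\le j\le M-1$. ∎

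Fix such a machine, and such $y$ and $L$. Write $M=2^p$ and $\delta=1/M$, and assume $p\ge12$. Let $s$ be the least power of two with $s\ge2(p+1)$. Then $s^2$ divides $M$.

The unknowns are $Z$ and one profile $X_q$ for each state $q$. Put $U=X_{q_-}$. For a positive integer $c$, let $\mu\prec_c\nu$ abbreviate

$$\mu+c\langle-4p\rangle\prec\nu+c\langle4sZ-4p\rangle .$$

The system $\mathcal S$ consists of the following constraints.

- (C1) $2\langle sZ\rangle\prec\langle sZ+1\rangle+\langle1\rangle$.
- (C2) $X_q\prec\langle1\rangle$ for every state $q$.
- (C3) $U\prec_1U$ and $\langle0\rangle\prec_1U$.
- (C4) $X_q\prec_1X_{q'}$ and $X_q\prec_1X_{q''}$ for universal $q$.
- (C5) $X_q+U\prec_2X_{q'}+X_{q''}$ for existential $q$.
- (C6) $X_q+(B-1)U\prec_1\sum_{b=0}^{B-1}\langle(X_{q[b]}+b)/B\rangle$ for reading $q$.
- (C7) $U+\langle y\rangle+\langle-1\rangle\prec X_{q_*}+\langle y\rangle+\langle2\rangle$.

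Constraint (C1) produces a slack of size $\delta$ without writing $\delta$ down. Constraints (C2) and (C3) make $U$ essentially uniform. Truth values are then stored as deviations from $U$.

**Lemma 8.** *If $(q_*,yM+1)$ is accepting, then $\mathcal S$ has a $\delta$-solution supported in $[0,1]$. Conversely, if $\mathcal S$ has a $\delta$-solution, then $(q_*,yM+1)$ is accepting and $U$ has at least $M-1$ atoms.*

*Proof:* For profiles on $\delta\mathbb Z$ and integers $0\le j\le M$, define

$$h_q(j)=M\cdot X_q[j\delta,\infty)-(M-j),\qquad h=h_{q_-}.$$

With a constraint $\mu\prec_c\nu$ we associate the inequality

$$\mu[x,\infty)\le\nu(x,\infty)+c\delta.\tag{2}$$

Take $x=j\delta$ with $0\le j<M$, and note that $X_q(j\delta,\infty)=X_q[(j+1)\delta,\infty)$. For (C3), (C4) and (C5), inequality (2) becomes, respectively,

$$h(j)\le h(j+1),\qquad h(1)\ge0\ \ (\text{at }x=0),\tag{3}$$
$$h_q(j)\le\min\{h_{q'}(j+1),\,h_{q''}(j+1)\},\tag{4}$$
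$$h_q(j)+h(j)\le h_{q'}(j+1)+h_{q''}(j+1).\tag{5}$$

For (C6), assume (C2), and put $a=\lfloor Bj/M\rfloor$ and $j'=Bj-aM+1$. The term with index $b$ contributes $X_{q[b]}(Bx-b,\infty)$. This is 0 for $b<a$, at most 1 for $b>a$, and $\delta(M-j'+h_{q[a]}(j'))$ for $b=a$. Since

$$(B-1-a)M+(M-j')+1=B(M-j),$$

inequality (2) implies

$$h_q(j)+(B-1)h(j)\le h_{q[a]}(j').\tag{6}$$

The two are equivalent when all $X_q$ are supported in $[0,1)$. Finally, (C7) at $x=y$ reads

$$1+h(yM)\le h_{q_*}(yM+1).\tag{7}$$

*Suppose that a $\delta$-solution is given.* By (C1),

$$2\langle sZ\rangle[i,\infty)\le\langle sZ\rangle[i-1,\infty)\qquad(i\ge1),$$

so $\langle sZ\rangle[p,\infty)\le\delta$. Therefore $\mu\prec_c\nu$ implies (2) for all $x\ge0$, and (3)–(7) hold.

By (C2), $h(M)=0$. With (3) this gives $h(j)=0$ for $1\le j\le M$. In particular, $U$ has mass $\delta$ at each of $\delta,\dots,(M-1)\delta$. Induction over the finite computation tree, using (4)–(6), shows that $h_q(j)\le0$ at every rejecting configuration of the tree. By (7), the root is accepting.

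*Suppose that the root is accepting.* Let $\langle sZ\rangle$ have the atoms $\zeta_i=(i+1)(1-1/s)$ for $0\le i\le p$, with masses such that $\langle sZ\rangle[\zeta_i,\infty)=2^{-i}$. Then $Z$ is supported on $\delta\mathbb Z\cap[0,1]$. Constraint (C1) holds at every atom, because $\zeta_0<1$ and $\zeta_i-1<\zeta_{i-1}$.

Since $\zeta_p\ge p+1/2$, the profile $\langle4sZ-4p\rangle$ has mass $\delta$ at a point that is at least 2. Its support lies above $-4p$. Hence, for $\mu,\nu$ supported in $[0,1]$, the relation $\mu\prec_c\nu$ follows from (2) at the atoms of $\mu$.

Put $\chi_q(j)=1$ if $(q,j)$ is an accepting configuration of the tree, and $\chi_q(j)=0$ otherwise. Then $\chi_q(0)=\chi_q(M)=0$. For $0\le j<M$, give $X_q$ the mass

$$\delta\big(1+\chi_q(j)-\chi_q(j+1)\big)\ge0$$

at $j\delta$. The total mass is 1, $h_q=\chi_q$ and $h=0$. The definition of acceptance gives (3)–(7), so (C2)–(C6) hold, and (C7) holds at $x=y$.

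It remains to check (C7) at the other atoms $x$ of its left side. The two sides are both 3 at $x=-1$. For $0\le x<y$, the left side is at most 2 and the right side is at least 2. For $y<x<1$, the left side is at most 1 and the right side is at least 1. ∎

### C. From a dominance system to a network

Let $\mathcal S$ be any dominance system. By Observation 4(b), we may clear denominators and assume that all coefficients are integers. Let $\kappa$ be twice the largest slope. Let $N\ge1$ be an integer, let $K\ge8N^2$ be a power of two, and put $\delta=K^{-N}$.

**Wires and stages.** There is a *master* wire for each unknown and one for $O$, also denoted by $O$. There is a *copy* wire for each occurrence of a term $\langle\alpha X+\beta\rangle$, and its master is the wire of $X$. A copy is *left* or *right* according to the side on which its term occurs. Let $k$ be the number of wires.

The wires pass through stages $i=1,\dots,S$. Stage $i$ first compares two disjoint sets $I_i,J_i$ of wires of equal size $r_i$, possibly empty. It then applies an affine map $g_{i,u}$ of slope at least 1 to each wire $u$. Unspecified sets are empty, and unspecified maps are the identity. The stages come in the following order.

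- (P1) One stage applies $x\mapsto\kappa x$ to the masters and $x\mapsto x+1/3$ to the copies.
- (P2) There is one stage for each copy. For a left copy, $I_i$ consists of its master and $J_i$ of the copy. For a right copy the roles are reversed.
- (P3) One stage applies $x\mapsto\alpha x+\kappa\beta$ to the copy of each term $\langle\alpha X+\beta\rangle$.
- (P4) There is one stage for each constraint. The set $I_i$ consists of its left copies and $J_i$ of its right copies.

**Parameters.** Let the integer $A$ be the largest absolute value of a coefficient of these maps, and put $\rho=(\kappa+2)(2A)^S$. Under any composition of at most $S$ of the maps, a point of $[-2,\kappa]$ stays in $(-\rho,\rho)$. By monotonicity, any point $x\ge-2$ stays above $-\rho$. Define backwards

$$\Lambda_S=\rho,\qquad d_i=\Lambda_i+A+1,\qquad\Lambda_{i-1}=3d_i .$$

Then $d_i>\rho$, and

$$g_{i,u}(x)\le\Lambda_i\ \Longrightarrow\ x<d_i.\tag{8}$$

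Next put $C=4(2KN+\Lambda_0+3)$, $\theta=(N+\frac12)C$, and

$$\tau_0=5\theta,\qquad\bar t_i=\tau_{i-1}+1+5d_i,\qquad\tau_i=(A+2)\bar t_i .$$

The departure time is $t_s=0$, and the horizon is $T=\tau_S+\Lambda_S+1$. Finally, let

$$\sigma_{i,u}=\begin{cases}\tau_{i-1}+1+2d_i,&u\in I_i;\\ \tau_{i-1}+1+4d_i,&u\in J_i;\\ \tau_{i-1},&\text{otherwise.}\end{cases}$$

**The network.** Each wire $u$ has nodes $u_0,\dots,u_S$. The nodes $u_i$ form *layer* $i$, and flow that is at $u_i$ at time $\tau_i+x$ has *position* $x$. There are also nodes $z,z',z''$, two directed triangles that meet only in $z$, and nodes $o_i,o_i'$ for each stage with $r_i>0$.

The *exit arc* into $u_i$ starts at $o_i'$ if $u\in I_i\cup J_i$, and at $u_{i-1}$ otherwise. Table I lists all arcs.

TABLE I: Arcs of the network

| Arc | Delay at entry time $t$ | Capacity |
|---|---|---|
| $(v_s,z)$, $(z,z')$, $(v_s,z')$ | $1$ | $k-1$ |
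| first triangle, starting at $z$ | $1/3,\ 1/3,\ 1/3$ | $k-1$ |
| second triangle, starting at $z$ | $t/K+C-2,\ 1,\ 1$ | $k-1$ |
| *gate* $(z',z'')$ | $\theta-2$ | $k-1$ |
| $(z'',v_d)$ | $T-\theta+1$ | $k-1$ |
| $(z'',u_0)$ for $u\ne O$ | $3\theta+1$ | $1$ |
| $(v_s,O_0)$ | $5\theta$ | $1$ |
| $(u_{i-1},o_i)$ for $u\in I_i$ | $1$ | $1$ |
| $(u_{i-1},o_i)$ for $u\in J_i$ | $1+2d_i$ | $1$ |
| *comparison arc* $(o_i,o_i')$ | $2d_i$ | $r_i$ |
| exit arc into $u_i$ | $\tau_i+g_{i,u}(t-\sigma_{i,u})-t$ | $1$ |
| $(u_S,v_d)$ | $1$ | $1$ |

The delay of an exit arc has nonnegative slope. Since $\sigma_{i,u}\le\bar t_i-d_i$, its constant term is at least $\tau_i-A\bar t_i=2\bar t_i$. Thus every delay has the form $a_et+b_e$ with $a_e\ge0$ and $b_e>0$, and FIFO holds. Note that flow leaving $z$ for $z'$ at time $\theta+x$ reaches layer 0 at position $x$.

**Lemma 9.** *Every time $t\le\theta+\Lambda_0$ at which a walk from $v_s$ visits $z$ lies in $\delta\mathbb Z$. Conversely, some walk visits $z$ at each time $t\in\delta\mathbb Z\cap[\theta-1,\theta+\kappa]$.*

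*Proof:* Put $\lambda=(K+1)/K$. A walk first reaches $z$ at time 1, and the two triangles act as $t\mapsto t+1$ and $t\mapsto\lambda t+C$. Since $\theta+\Lambda_0<(N+1)C$, the second triangle is used at most $N$ times by time $\theta+\Lambda_0$. This proves the first assertion.

For the converse, use the second triangle exactly $N$ times. Use the first triangle $\gamma_i$ times at the moment when $i$ rounds of the second remain. The final time is

$$t^*+\sum_{i=0}^N\gamma_i\lambda^i,\qquad\text{where } t^*=\lambda^N+C\sum_{i=0}^{N-1}\lambda^i\in\delta\mathbb Z .$$

The numerator of $\lambda^i=(K+1)^i/K^i$ is congruent to 1 modulo $K$. Hence we can choose $\gamma_N,\dots,\gamma_1\in\{0,\dots,K-1\}$ in turn so that

$$t-t^*-\sum_{l=i}^N\gamma_l\lambda^l\in K^{-(i-1)}\mathbb Z\qquad(i=N,\dots,1).$$

The final remainder $\gamma_0$ is an integer. It is nonnegative, because $\lambda^N\le1+2N/K\le1+1/(4N)$ gives

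$$t^*+\sum_{i=1}^N\gamma_i\lambda^i\le2+CN+C/4+2KN\le\theta-1.\qquad∎$$

## IV. Correctness and Complexity

We begin with the upper bound.

**Theorem 10.** *Algorithm 1 solves Problem 1 in time polynomial in $R$ and $\ell$, with or without FIFO. This time is $2^{2^{O(\ell)}}$ in general, and $2^{\mathrm{poly}(\ell)}$ on acyclic networks.*

*Proof:* Delays are positive, so the reachable pairs form an acyclic network on node-time pairs. The solutions of Step 2 are therefore exactly the sums of weighted dynamic paths, and the two objectives are $Val$ and $\phi$. Between consecutive points of Step 3, both the load and the capacity are constant. Hence Step 3 expresses feasibility.

A time reached after $h\le R$ arcs has $O(h\ell)$ bits. The linear programs thus have size polynomial in $R$ and $\ell$, and they can be solved in polynomial time [13].

If every walk that ends by time $T$ has at most $H$ arcs, then $R\le(m+1)^H$. Each delay attains its minimum at an endpoint of a piece, so it is at least $2^{-O(\ell)}$. Hence we can take $H=2^{O(\ell)}$. In an acyclic network we can take $H=n$. ∎

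The next three lemmas concern the network of Section III-C.

**Lemma 11.** *If there is a feasible flow of value at least $2k-1$, then the profiles of positions at the master nodes of layer 0 form a $\delta$-solution of $\mathcal S$. This holds even when arcs are occupied only during open intervals.*

*Proof:* We consider only paths of positive weight.

*Step 1: Positions are bounded above.* We claim that positions in layer $i$ are at most $\Lambda_i$. For $i=S$ this is the deadline.

Consider a path with position $x$ in layer $i-1$. It enters the exit arc into some $u_i$ at a time $\sigma_{i,u}+x'$, and its next position is $g_{i,u}(x')$. Here $x'=x+2d_i$ if the path changes from $J_i$ to $I_i$, $x'=x-2d_i$ if it changes from $I_i$ to $J_i$, and $x'=x$ otherwise. By induction and (8),

$$x'<d_i.\tag{9}$$

Hence $x<3d_i=\Lambda_{i-1}$, which proves the claim.

By (9), an exit arc of stage $i$ is entered before time $\bar t_i$. Its delay exceeds $\bar t_i$, so all flow that ever uses it is inside it at time $\bar t_i$. It therefore carries at most one unit in total. The same holds for each arc $(z'',u_0)$, since all flow using it is inside it at time $3\theta$.

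*Step 2: Layer 0.* The three arcs leaving $v_s$ have total capacity $2k-1$, so they are saturated. The $k-1$ units that visit $z$ reach $z''$ at time $\theta$ or later, which is too late for $(z'',v_d)$. They therefore fill the $k-1$ arcs $(z'',u_0)$.

The $k-1$ units on $(v_s,z')$ fill the gate during $(1,\theta-1)$. So flow from $z$ cannot enter the gate before time $\theta-1$. Its positions in layer 0 thus lie in $[-2,\Lambda_0]$, and they lie in $\delta\mathbb Z$ by Lemma 9. Each node $u_0$ receives exactly one unit, and $O_0$ has the profile $\langle0\rangle$.

Now $k$ units cross every layer, so every exit arc carries exactly one unit.

*Step 3: No path changes between $I_i$ and $J_i$.* Assume this for the earlier stages. Positions in layer $i-1$ are then images of points $x\ge-2$ under the maps $g$, so they exceed $-\rho>-d_i$. A change from $J_i$ to $I_i$ would give $x'>d_i$, contrary to (9). Hence the $r_i$ units from $J_i$ fill the exit arcs of $J_i$, and the units from $I_i$ use the exit arcs of $I_i$. In particular, all positions in layer $i-1$ lie in $(-d_i,d_i)$.

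*Step 4: Comparisons.* Let $\mu$ and $\nu$ be the sums of the profiles of $I_i$ and of $J_i$ in layer $i-1$. For $|x|<d_i$, consider the comparison arc at time $\tau_{i-1}+1+2d_i+x$. All flow from $I_i$ with position above $x$ is strictly inside it. So is all flow from $J_i$ with position below $x$. Hence

$$\mu(x,\infty)+\nu(-\infty,x)\le r_i,$$

that is, $\mu(x,\infty)\le\nu[x,\infty)$. This inequality is trivial for $|x|\ge d_i$. Taking right limits gives $\mu\preceq\nu$.

*Step 5: The constraints.* By Step 3, no path changes its wire before (P4). After (P1), a master with initial profile $X$ has the profile $\langle\kappa X\rangle$, supported on $\delta\mathbb Z$. Each of its copies has a profile $Y$ supported on $1/3+\delta\mathbb Z$. These two sets are disjoint, since $\delta$ is a power of $1/2$. By Step 4 and Observation 4(c), $\langle\kappa X\rangle\prec Y$ for a left copy and $Y\preceq\langle\kappa X\rangle$ for a right copy.

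Consider a constraint, and let $\mu,\nu$ be its two sides evaluated at the initial master profiles. Let $\mu',\nu'$ be the sums of the profiles of its left and right copies after (P3). These copies take part in only one stage of (P4). Step 4 and Observation 4(b) give

$$\langle\kappa\mu\rangle\prec\mu'\preceq\nu'\preceq\langle\kappa\nu\rangle .$$

Thus $\mu\prec\nu$. ∎

**Lemma 12.** *If $\mathcal S$ has a $\delta$-solution supported in $[0,1]$, then there is a feasible flow of value $2k-1$.*

*Proof:* Choose $\eta\in(0,\delta)$ with $\eta-1/3\in\delta\mathbb Z$. Prescribe the following profiles in layer 0:

- $X$ on the master of $X$;
- $\langle\kappa X+\eta-1/3\rangle$ on each of its left copies;
- $\langle\kappa X+\eta-\delta-1/3\rangle$ on each of its right copies.

They are supported on $\delta\mathbb Z\cap[-1,\kappa]$. The master $O$ is supplied directly from $v_s$. By Lemma 9, the other wires can be supplied through $z$. Keep each unit on its own wire. Its positions stay in $(-\rho,\rho)$, so it arrives by time $T$. Send $k-1$ further units along $v_s,z',z'',v_d$.

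These further units leave the gate at time $\theta-1$, and the units from $z$ enter it at time $\theta$ or later. So the gate is not overloaded.

Let $\mu,\nu$ be the summed profiles of $I_i,J_i$ in layer $i-1$. For every real $x$, the load of the comparison arc at time $\tau_{i-1}+1+2d_i+x$ is at most $\mu[x,\infty)+\nu(-\infty,x]$. This is at most $r_i$ whenever $\mu\prec\nu$. In (P2) this relation holds, because

$$\langle\kappa X+\eta-\delta\rangle\prec\langle\kappa X\rangle\prec\langle\kappa X+\eta\rangle .$$

For (P4), let $\mu\prec\nu$ now denote a constraint evaluated at the solution. Both sides are supported on $\delta\mathbb Z$, so $\mu[x,\infty)\le\nu[x+\delta,\infty)$ for all real $x$. The summed profiles $\mu',\nu'$ of its copies arise from $\langle\kappa\mu\rangle,\langle\kappa\nu\rangle$ by moving each piece of mass by less than $\kappa\delta/2$. Hence

$$\mu'[\kappa x,\infty)\le\mu[x-\delta/2,\infty)\le\nu[x+\delta/2,\infty)\le\nu'(\kappa x,\infty),$$

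and $\mu'\prec\nu'$.

For every other arc, the total weight of the paths that use it is at most its capacity. There are no loops, so no path occupies an arc twice at the same moment. The flow is therefore feasible. ∎

**Lemma 13.** *The network can be modified so that all capacities are 1 and Lemmas 11 and 12 still hold. The digraph remains simple, and the delays remain positive, linear and nondecreasing.*

*Proof:* Replace each arc of capacity $r>1$ by $r$ internally disjoint paths of two unit-capacity arcs.

First treat the gate and the comparison arcs. The second arc of each new path keeps the original delay. The first has delay $1/2$, and we subtract $1/2$ from the constant delay of every arc entering the original tail. Then treat the remaining arcs. The second arc of each new path has delay $1/4$, and the first has the rest of the delay.

Lemma 11 used capacities above 1 only at the source, the gate and the comparison arcs. There the new constraints add up to the old ones.

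For Lemma 12, divide the flow equally among the $r$ paths. For the gate and the comparison arcs, the load on a first arc at time $t$ is at most the load on the following arc at time $t+1/2$. On the other new arcs, the total weight of the paths is at most 1. ∎

We use two classical results. Chandra, Kozen and Stockmeyer [5] proved that $\mathrm{ASPACE}(f)=\mathrm{DTIME}(2^{O(f)})$ for space bounds $f$ that are at least logarithmic. For the constructible bounds used below, a step counter makes every branch halt. The time hierarchy theorem [11] gives a language that is decidable in time $2^{2^{|\omega|}}$ but not in time $O(2^{2^{2|\omega|/3}})$. We can now prove the main theorem.

**Theorem 14.** *There are a fixed simple digraph $G^*$, a fixed integer $F^*$ and a constant $c>0$ with the following properties. Consider the networks on $G^*$ with $t_s=0$, unit capacities and delays $w_e(t)=a_et+b_e$, where $a_e\ge0$ and $b_e>0$. The input consists of $T$ and the rationals $a_e,b_e$, in binary.*

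*(i) Problem 2 with $F=F^*$ is 2-EXPTIME-complete under polynomial-time many-one reductions.*

*(ii) No deterministic algorithm solves this problem, or Problem 1 on these networks, in time $O(2^{2^{c\ell}})$.*

*(iii) For infinitely many of these networks, every maximum flow uses at least $2^{2^{c\ell}}$ dynamic paths.*

*Proof:* By padding, some 2-EXPTIME-complete language is decidable in time $2^{O(2^{|\omega|})}$. Let $\mathcal L$ be its disjoint union with the language from the hierarchy theorem. Then $\mathcal L$ is 2-EXPTIME-hard and is not decidable in time $O(2^{2^{|\omega|/2}})$. By [5], it is accepted by an alternating machine that uses $O(2^{|\omega|})$ cells and halts on every branch. Fix the register machine of Lemma 7 for it.

For a word $\omega$, put

$$N=2^{|\omega|},\qquad K=B^{2|\omega|},\qquad L=2|\omega|N,\qquad\text{so that } M=B^L=K^N .$$

For all but finitely many words, $L$ exceeds the space used, $p\ge12$ and $K\ge8N^2$. The exceptional words are mapped to fixed yes- or no-instances.

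Build the system of Section III-B and the network of Section III-C, and apply Lemma 13. By Lemmas 7, 8 and 11–13, we have $\omega\in\mathcal L$ if and only if the network has a feasible flow of value at least $F^*=2k-1$.

The pattern of terms and unknowns in $\mathcal S$ depends only on the register machine. Hence $k$, $S$ and the digraph $G^*$ are fixed. The numbers $K,N,p,s$ and $y$ have $O(|\omega|)$ bits. Every number in the network is obtained from them by a constant number of arithmetic operations, and $M$ and $\delta$ are never written down. The reduction therefore takes polynomial time, and $\ell=O(|\omega|)$.

Together with Theorem 10, this proves (i). For small enough $c$, an algorithm as in (ii) would decide $\mathcal L$ in time $O(2^{2^{|\omega|/2}})$, which is impossible.

For (iii), take a long word $\omega$ in the infinite language $\mathcal L$. By Lemmas 11 and 8, every maximum flow visits the master node of $U$ in layer 0 at $M-1$ or more different times. A path visits this node at most once, and $M-1\ge2^{2^{|\omega|}}$. ∎

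**Theorem 15.** *On acyclic networks, Problem 2 is EXPTIME-complete. Hardness holds with unit capacities and nondecreasing linear delays.*

*Proof:* Membership follows from Theorem 10. By [5], each language in EXPTIME is accepted by an alternating machine in polynomial space. We may therefore take $L$ and $p\ge12$ polynomial in $|\omega|$, with $\delta=2^{-p}$.

Let $b$ be the least integer with $2^b>\kappa+1$, and redefine $\theta=\Lambda_0+2(p+b)+2$. Replace $(v_s,z)$ and the triangles by an arc of delay $\Lambda_0+1$ from $v_s$, followed by $p+b$ diamonds in series that end at $z$. For $0\le i<p+b$, the $i$th diamond consists of two paths with arc delays $(1,1)$ and $(1,1+2^i\delta)$. All new arcs have capacity $k-1$.

The arrival times at $z$ are exactly $\theta-1+j\delta$ for $0\le j<2^{p+b}$. So Lemma 9 remains true, $\theta$ is an integer larger than $\Lambda_0$, and $z$ is not reached before time 1. The proofs of Lemmas 11–13 apply unchanged. The network is acyclic and has polynomial size. ∎

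**Corollary 16.** *Let $\Phi$ be any function of $n,m,c_{\max}$ and $\alpha(T)$. No deterministic algorithm solves Problem 1 on FIFO networks in time $\Phi\cdot2^{\mathrm{poly}(\ell)}$. None solves it with $\Phi\cdot\mathrm{poly}(\ell)$ unit-cost operations $+,-,\times,\div$ and comparisons on rationals. In particular, the bound (1) cannot be attained.*

*Proof:* On the networks of Theorem 14, $\Phi$ is constant. Polynomially many of the listed operations create numbers of at most exponential length, so they can be simulated in time $2^{\mathrm{poly}(\ell)}$. Both cases contradict Theorem 14(ii). ∎

## V. Conclusion

We determined the worst-case complexity of the exact minimum cost maximum flow problem with aggregate capacities, one departure time and no waiting. For piecewise linear delays and piecewise constant capacities given in binary, it is $2^{2^{\Theta(\ell)}}$, and a linear program over the reachable times attains this bound. Fixing the graph, the capacities and the number of pieces does not help. Forbidding cycles removes one exponential and leaves an EXPTIME-complete decision problem.

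The lower bound uses real-valued flows, exact optimality and delays that vary with time. It does not settle the cases of integer flows, approximate solutions or constant delays.

## References

[1] S. Akiyama, C. Frougny and J. Sakarovitch, "Powers of Rationals Modulo 1 and Rational Base Number Systems," *Israel Journal of Mathematics*, vol. 168, pp. 53–91, 2008.

[2] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling and M. Skutella, "Length-Bounded Cuts and Flows," *ACM Transactions on Algorithms*, vol. 7, no. 1, article 4, 2010.

[3] T. Bläsius, A. Feilhauer and J. Westenfelder, "Dynamic Flows with Time-Dependent Capacities," arXiv:2302.07657, 2023.

[4] X. Cai, D. Sha and C. K. Wong, "Time-Varying Minimum Cost Flow Problems," *European Journal of Operational Research*, vol. 131, no. 2, pp. 352–374, 2001.

[5] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer, "Alternation," *Journal of the ACM*, vol. 28, no. 1, pp. 114–133, 1981.

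[6] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007. (Background on the order $\preceq$ of Definition 3.)

[7] D. Dobkin, R. J. Lipton and S. Reiss, "Linear Programming Is Log-Space Hard for P," *Information Processing Letters*, vol. 8, no. 2, pp. 96–97, 1979.

[8] D. Dressler and M. Skutella, "An FPTAS for Flows over Time with Aggregate Arc Capacities," in *Approximation and Online Algorithms (WAOA 2010)*, LNCS 6534, pp. 106–117, 2011.

[9] L. R. Ford, Jr. and D. R. Fulkerson, "Constructing Maximal Dynamic Flows from Static Flows," *Operations Research*, vol. 6, no. 3, pp. 419–433, 1958.

[10] H. W. Hamacher and A. Kinscherff, "An Integer Network Flow Problem with Bridge Capacities," Report in Wirtschaftsmathematik 163, TU Kaiserslautern, 2017.

[11] J. Hartmanis and R. E. Stearns, "On the Computational Complexity of Algorithms," *Transactions of the American Mathematical Society*, vol. 117, pp. 285–306, 1965.

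[12] N. Kamiyama, "Hardness of the Bounded-Cost Dynamic Flow Problem in a Fixed Graph," arXiv:2612.05707, 2026.

[13] L. G. Khachiyan, "A Polynomial Algorithm in Linear Programming," *Soviet Mathematics Doklady*, vol. 20, pp. 191–194, 1979.

[14] B. Klinz and G. J. Woeginger, "Minimum-Cost Dynamic Flows: The Series-Parallel Case," *Networks*, vol. 43, no. 3, pp. 153–162, 2004.

[15] V. Melkonian, "Flows in Dynamic Networks with Aggregate Arc Capacities," *Information Processing Letters*, vol. 101, no. 1, pp. 30–35, 2007.

[16] W. Mi and S. Zhang, "Minimum Cost Maximum Flow Problem in Continuous-Time Dynamic Networks," version revised October 24, 2022.
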